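# Bose–Einstein Condensation in Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale methods for regularized optimal transport learn two dual variables and sample the density they define. We ask whether this density accounts for the whole optimal plan when the regularizer is the reverse KL, Jensen–Shannon, GAN or squared Hellinger divergence. For quadratic cost and an absolutely continuous source, the answer depends on the intrinsic dimension of the target. Up to dimension two (four for Hellinger) it always does. Above that dimension, at small regularization, most of the mass condenses onto a deterministic map that a density-based sampler cannot see. We compute the condensed fraction asymptotically at small regularization and in high dimension. For empirical distributions, where every entry of the plan is positive, we prove that this same fraction of the mass concentrates on a spanning tree.

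## 1 Introduction

Regularization makes optimal transport practical at large scale in part because it gives the optimal plan a density. The density is an explicit function of two dual variables, which can be trained by stochastic gradient methods [13]. The SCONES method of Daniels, Maunu and Hand [6] combines this *compatibility function* with a score model of the target and samples the plan by Langevin dynamics.

The experiments in [6] use the KL and $\chi^2$ regularizers. An appendix proposes the same algorithms for four more: reverse KL, squared Hellinger, Jensen–Shannon and GAN. Each of these has a compatibility function with a pole. For the GAN divergence it is $1/(e^{-v}-1)$, the occupation number of an ideal Bose gas. In three dimensions and at low temperature, such occupation numbers cannot hold all the particles, and the excess condenses [8]. This suggests a question: *how much of the transport plan does the compatibility function hold, and where is the rest?*

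Our main contributions are as follows.

1. We find the critical dimension for condensation. For a target spread over manifolds of several dimensions, the limiting condensed fraction is exactly the mass of the manifolds above that dimension.
2. We compute the uncondensed mass to leading order at small regularization. For reverse KL and Hellinger, the sampler does not converge to the optimal transport map, even with exact dual variables and scores.
3. We determine the phase diagram in high dimension. The plan becomes a mixture of the independent coupling and a nearly optimal one, and the sampler returns only the first.
4. We show that condensation is visible in finite samples. Among the $n^2$ positive entries of the empirical plan, $2n-1$ entries forming a tree carry the condensed mass.

## 2 Background and Related Work

### 2.1 Regularized Optimal Transport

Let $\sigma,\tau$ be probability measures on $\mathbb R^d$ with compact supports $\mathcal X,\mathcal Y$ of diameter at most $\ell$. Set $\rho=\sigma\times\tau$ and $c(x,y)=\frac12|x-y|^2$. A measure and its Lebesgue density share a symbol.

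We study $f$-divergences with $f'(\infty)<\infty$. Adding an affine function to $f$ does not change the optimal plan, so we normalize as follows.

**Assumption 2.1 (Regularizer).** The function $f$ is strictly convex and $C^1$ on $(0,\infty)$, with $f(1)=0$, $f(0)=f(0+)$, $f'(0+)=-\infty$ and $f'(\infty)=0$. The inverse $g$ of $-f'$ satisfies $g(u)\asymp u^{-\beta}$ as $u\to0$, for some $\beta>0$.

Thus $g$ decreases from $g(0)=\infty$ to $0$. Define $u_*$ by $g(u_*)=1$.

| Regularizer | $f(t)$ | $g(u)$ | $\beta$ | $u_*$ |
|---|---|---|---|---|
| Reverse KL | $-\log t$ | $1/u$ | 1 | 1 |
| Squared Hellinger | $2-2\sqrt t$ | $1/u^2$ | 2 | 1 |
| Jensen–Shannon, GAN | $t\log t-(t+1)\log(t+1)+2\log2$ | $1/(e^u-1)$ | 1 | $\log 2$ |

**Definition 2.2 (Regularized OT).** For $\lambda>0$, minimize
$$K_\lambda(\pi)=\int c\,d\pi+\lambda\int f(p)\,d\rho$$
over couplings $\pi$ of $\sigma$ and $\tau$, where $\pi=p\rho+\pi^s$ is the Lebesgue decomposition.

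This is the usual $f$-divergence, since the singular part is charged $f'(\infty)=0$. A *slack* is a continuous function $D(x,y)=c(x,y)-\varphi(x)-\psi(y)\ge0$ on $\mathcal X\times\mathcal Y$. In the terminology of [6], $-D$ is the violation function and $g(D/\lambda)$ is the compatibility function.

**Proposition 2.3.** *There is a unique slack $D=D_\lambda$ such that $\rho(D=0)=0$ and some coupling has the form*
$$\pi_\lambda=p\rho+\pi^s,\qquad p=g(D/\lambda),\qquad \pi^s\ge0\text{ concentrated on }\{D=0\}.\tag{1}$$
*The couplings of this form are exactly the minimizers of $K_\lambda$, and $(\varphi,\psi)$ solves the dual problem. Moreover:*

1. *$D$ is $\ell$-Lipschitz in each variable, and $D\le\lambda u_*+2\ell^2$.*
2. *If finitely supported measures on $\mathcal X,\mathcal Y$ converge weakly to $\sigma,\tau$, their slacks converge to $D$ uniformly on their supports.*
3. *The set $\{D=0\}$ lies in the subdifferential of a convex function $\Phi_\lambda:\mathbb R^d\to\mathbb R$.*

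Duality in this generality, including the location of a possible singular part, is due to Terjék and González-Sánchez [14]. Appendix A gives a short proof that also yields the estimates we need.

To our knowledge, earlier work does not determine when $\pi^s$ is nonzero or how large it is. Nicaise, Bermudez and Perlaza [12] assume that the dual variables stay away from the pole, and give sufficient conditions such as superlinear $f$ or finite supports. Small-$\lambda$ rates for entropic and power regularizers [5, 7] concern plans with no singular part.

### 2.2 Condensation

Entropies of sublinear growth are known to have singular minimizers under finitely many linear constraints. Examples are the ideal Bose gas [8], Burg entropy estimation [3], and the functionals studied in [2]. In optimal transport there is a constraint at every point, and the energy landscape $D$ is itself unknown.

We control all possible landscapes at once using Minty's change of variables [10]. It was applied to transport plans in [9] and to entropic regularization in [5]. Our finite-sample proof also uses the idea behind the isolation lemma [11], that random weights rarely tie.

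## 3 Conditional Sampling of Condensed Plans

We call $\pi^s$ the *condensate*. Its mass is
$$m(\lambda)=1-\int g(D/\lambda)\,d\rho .$$
The marginal constraint gives
$$Z(x):=\int g(D(x,y)/\lambda)\,\tau(dy)\le1\tag{2}$$
for $\sigma$-almost every $x$. By Fatou's lemma, (2) holds for every $x\in\mathcal X$. The same is true with $x$ and $y$ exchanged.

Given $x$, SCONES runs Langevin dynamics with drift $\nabla_y\log p(x,y)+\nabla\log\tau(y)$. With exact dual variables, exact scores and perfect mixing, it samples
$$\hat\pi_\lambda(dx,dy)=\sigma(dx)\,\frac{p(x,y)}{Z(x)}\,\tau(dy).$$
Since $\hat\pi_\lambda\ge p\rho$ and $\hat\pi_\lambda\perp\pi^s$,
$$\|\hat\pi_\lambda-\pi_\lambda\|_{\rm TV}=m(\lambda).$$
The condensed fraction is therefore exactly the error of the ideal sampler.

If $\sigma$ is absolutely continuous, Proposition 2.3 identifies the missing step:
$$\pi_\lambda(dy\mid x)=Z(x)\,\hat\pi_\lambda(dy\mid x)+(1-Z(x))\,\delta_{\nabla\Phi_\lambda(x)}(dy).\tag{3}$$
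A correct sampler must return $\nabla\Phi_\lambda(x)$ with probability $1-Z(x)$. The conditional score carries no information about this normalizing constant.

## 4 Theoretical Analysis

We first determine when condensation occurs. No bounds or regularity are required of the densities.

**Theorem 4.1 (Critical Dimension).** *Let $\sigma$ be absolutely continuous. Let $\tau=\sum_j\tau_j$ be a finite or countable sum, where $\tau_j$ is absolutely continuous with respect to volume on a $k_j$-dimensional $C^2$ submanifold of $\mathbb R^d$, $0\le k_j\le d$. Set*
$$m_*=\sum_{j:\,k_j>2\beta}\tau_j(\mathbb R^d).$$
*Then $m(\lambda)\le m_*$ for every $\lambda>0$, and $m(\lambda)\to m_*$ as $\lambda\to0$.*

In particular, two densities on $\mathbb R^d$ never produce a condensate if $d\le2\beta$. If $d>2\beta$, the condensed fraction always tends to one. The next theorem gives the rate.

**Theorem 4.2 (Small Regularization).** *Let $d>2\beta$. Suppose that $\mathcal X$ is a convex body on which $\sigma$ has a continuous positive density. Suppose that the unregularized optimal map is $T=\nabla\Phi$, with $\Phi\in C^2(\mathcal X)$ and $\nabla^2\Phi\succ0$. Set*
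$$D_0(x,Tx')=\Phi(x)-\Phi(x')-\langle Tx',x-x'\rangle .$$
*As $\lambda\to0$, the following hold.*

1. *For reverse KL and squared Hellinger,*
$$1-m(\lambda)\sim\lambda^\beta\int D_0^{-\beta}\,d\rho,\qquad 
\hat\pi_\lambda\to\frac{D_0(x,y)^{-\beta}}{\int D_0(x,y')^{-\beta}\,\tau(dy')}\,\rho\quad\text{in total variation.}$$
2. *For Jensen–Shannon and GAN,*
$$1-m(\lambda)\sim\zeta(d/2)\,(2\pi\lambda)^{d/2}\int\sqrt{\sigma(x)\,\tau(Tx)}\;\sigma(dx).$$

The hypothesis on $\Phi$ holds for smooth positive densities on smooth uniformly convex domains [4]. In the first case the sampler's limit has full support, so decreasing $\lambda$ does not recover $T$. The second formula is Einstein's law for the uncondensed fraction, with $\lambda$ as temperature.

In high dimension we can locate the transition. Let
$$\Delta=\int c\,d\rho-\min_\pi\int c\,d\pi$$
be the saving of optimal transport over the independent coupling.

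**Theorem 4.3 (Phase Diagram).** *Fix $A\ge1$. For each $d$, let $\sigma,\tau$ have densities at most $A^d$ and supports of diameter at most $A\sqrt d$. Assume that every 1-Lipschitz function has variance at most $A$ under each of them. Then $\Delta\asymp d$.*

*If $d\to\infty$ and $\lambda/\Delta\to s\in(0,\infty)$, then, with $\theta=\min\{1,g(1/s)\}$,*
$$m(\lambda)\to1-\theta,\qquad \|p-\theta\|_{L^1(\rho)}\to0,\qquad \|\hat\pi_\lambda-\rho\|_{\rm TV}\to0,$$
$$\int c\,d\pi_\lambda=\min_\pi\int c\,d\pi+(\theta+o(1))\Delta .$$
*For reverse KL and squared Hellinger, moreover,*
$$\sup_{\lambda>0}\|\hat\pi_\lambda-\rho\|_{\rm TV}\le C_A\,d^{-1/2}.$$

The transition occurs at $\lambda\sim\Delta/u_*$. Below it, the condensate accounts for all of the saving in cost, to leading order. For reverse KL and Hellinger, the sampler's output is nearly independent of its input at every $\lambda$.

Finally we turn to empirical distributions. On finite spaces there is no singular part, so one might suspect that condensation is an artifact of the continuum.

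**Theorem 4.4 (Condensation on a Tree).** *Let $\sigma,\tau$ have bounded densities, and fix $d$ and $\lambda$. Draw independent samples $X_1,\dots,X_n\sim\sigma$ and $Y_1,\dots,Y_n\sim\tau$. Let $(\pi^n_{ij})$ be the regularized plan between the empirical measures. Let $F_n$ be a maximum-weight spanning tree of the complete bipartite graph with weights $\pi^n_{ij}$. Then, in probability,*
$$\sum_{(i,j)\in F_n}\pi^n_{ij}\to m(\lambda),\qquad 
\sum_{(i,j)\notin F_n}\Big|\pi^n_{ij}-\frac{p(X_i,Y_j)}{n^2}\Big|\to0 .$$

Up to vanishing mass, the empirical plan is thus the sum of a dense matrix given by the population density and a matrix supported on a tree. For reverse KL, $\pi^n$ is the point of the log-barrier central path of the assignment problem with barrier parameter $\lambda/n^2$. So when $d\ge3$, a positive fraction of the central path's mass is already on a tree at a small duality gap that does not depend on $n$. When $d\le2$, this never happens.

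All four theorems are proved in Appendix B.

## 5 Examples

**Spheres.** Let $\sigma=\tau$ be uniform on the unit sphere $S^k$, $k\ge3$, and use reverse KL. Under $\rho$, the variable $|X-Y|^2/4$ has law $\mathrm{Beta}(k/2,k/2)$, so $\int c^{-1}d\rho=(k-1)/(k-2)$. For $\lambda\le(k-2)/(k-1)$, the slack $D=c$ satisfies (1) with
$$\pi_\lambda=\frac{2\lambda}{|x-y|^2}\,\rho+\Big(1-\lambda\frac{k-1}{k-2}\Big)(\mathrm{id},\mathrm{id})_\#\sigma .$$
Throughout this range, $\hat\pi_\lambda$ does not depend on $\lambda$.

**Cubes.** Let $\sigma=\tau$ be uniform on $[0,1]^d$. Theorem 4.3 applies with $\Delta=d/12$. At $\lambda=d/24$, the limiting condensed fraction is $1/2$ for reverse KL, $3/4$ for Hellinger, and $1-1/(e^2-1)\approx0.84$ for Jensen–Shannon.

## 6 Discussion and Future Work

For the four regularizers studied here, solving the dual problem and sampling its density can miss most of the optimal plan. Formula (3) repairs the sampler at the price of estimating $Z(x)$. The KL and $\chi^2$ regularizers are superlinear and do not condense, so the experiments of [6] are unaffected.

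Several questions remain. We have not shown that $m(\lambda)$ is monotone in fixed dimension, so a single critical value is established only in the limit of Theorem 4.3. Our proofs use compact supports, which excludes Gaussian marginals. Theorem 4.4 also has no rate, and the finite-sample behavior near the transition is open.

## A Duality

*Proof of Proposition 2.3.*

**Optimality and uniqueness.** For any slack $D$ and any coupling $\pi'=p'\rho+\pi'^s$,
$$
\begin{aligned}
K_\lambda(\pi')&=\int\varphi\,d\sigma+\int\psi\,d\tau+\int\big(Dp'+\lambda f(p')\big)d\rho+\int D\,d\pi'^s\\
&\ge\int\varphi\,d\sigma+\int\psi\,d\tau-\lambda\int f^*(-D/\lambda)\,d\rho .
\end{aligned}
$$
The last line is the dual objective. If $D$ and $\pi_\lambda$ satisfy (1), equality holds for $\pi_\lambda$. The common value is finite, because $K_\lambda$ is bounded below and $K_\lambda(\rho)<\infty$. Equality then holds for $\pi'$ exactly when $p'=g(D/\lambda)$ almost everywhere and $\pi'^s(D>0)=0$. This characterizes the minimizers. It also determines $D$ almost everywhere, hence everywhere by continuity.

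**Finite supports.** A minimizer exists by compactness, and it is positive because $f'(0+)=-\infty$. Lagrange multipliers give $D=-\lambda f'(p)>0$, which is (1) with $\pi^s=0$.

Every row satisfies $\int g(D(x,y)/\lambda)\,\tau(dy)=1$. Hence
$$y\mapsto D(x,y)-D(x',y)=\text{const}-\langle x-x',y\rangle$$
is neither everywhere positive nor everywhere negative. Its absolute value is therefore at most $\ell|x-x'|$. Columns are treated in the same way. Also $\min D\le\lambda u_*$, so item 1 follows.

**General supports.** Take finitely supported $\sigma_n\to\sigma$ and $\tau_n\to\tau$ on $\mathcal X,\mathcal Y$, with product $\rho_n$, slack $D_n$ and plan $\pi_n$. Extend the dual variables to $\mathcal X,\mathcal Y$ with a common Lipschitz constant. Along a subsequence, $D_n\to D$ uniformly and $\pi_n\to\pi$ weakly. The supports become dense, so $D$ is a slack satisfying item 1.

Testing against continuous functions with compact support in $\{D>0\}$ shows that $\pi=g(D/\lambda)\rho$ on that set. Moreover,
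$$\rho(D<\varepsilon)\le\liminf_n\rho_n(D_n<2\varepsilon)\le1/g(2\varepsilon/\lambda),$$
so $\rho(D=0)=0$. This proves (1). Uniqueness of $D$ gives item 2.

For item 3, set $\Phi_\lambda(x)=\max_{y\in\mathcal Y}\{\langle x,y\rangle-\frac12|y|^2+\psi(y)\}$. If $D(x,y)=0$, then $y$ attains the maximum, so $y\in\partial\Phi_\lambda(x)$. ∎

## B Proofs

Constants $C$ may change from line to line. We write $\omega_d$ for the volume of the unit ball.

**Lemma B.1.** *Let $D=c-\varphi-\psi\ge0$ on a product subset of $\mathcal X\times\mathcal Y$. If $D(x,y)\le r^2$ and $D(x',y')\le r^2$, then*
$$|x-x'|^2+|y-y'|^2\le|(x+y)-(x'+y')|^2+4r^2.\tag{4}$$
*For $r\le1$, the set $\{D\le r^2\}$ splits into at most $Cr^{-d}$ pieces of diameter at most $\kappa r$, where $\kappa=\sqrt{d+4}$ and $C=C(d,\ell)$. If $D$ is a slack and $\sigma,\tau$ have bounded densities, then*
$$\rho(D\le h)\le\|\sigma\|_\infty\|\tau\|_\infty\,\mathrm{vol}(\mathcal X+\mathcal Y)\,\omega_d\,(2h)^{d/2}.\tag{5}$$

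*Proof.* We have
$$\langle x-x',y-y'\rangle=D(x,y')+D(x',y)-D(x,y)-D(x',y').\tag{6}$$
The right side is at least $-2r^2$, which gives (4). For the splitting, group pairs by the cube of a grid of side $r$ that contains $x+y$. For (5), fix $z=x+y$. By (4), the possible $x$ lie in a ball of radius $\sqrt{2h}$. Now integrate over $z$. ∎

We also use two elementary facts. The difference of two slacks is a function of $x$ plus a function of $y$, so it has the same integral under every coupling. And for positive $a,b\in L^1(\tau)$,
$$\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|_1\le\frac{2\|a-b\|_1}{\|b\|_1}.\tag{7}$$

### B.1 Proof of Theorem 4.1 (Critical Dimension)

**Low dimensions do not condense.** Let $B$ be the compact set of $y$ such that $D(x,y)=0$ for some $x$. Then $m(\lambda)\le\tau(B)$. It suffices to prove $\tau_j(B)=0$ whenever $k=k_j\le2\beta$. For $k=0$ this follows from (2) and $g(0)=\infty$.

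Suppose $k\ge1$ and $\tau_j(B)>0$. Then there are a $C^2$ chart $\chi$, defined on a ball in $\mathbb R^k$ and having bounded first and second derivatives, and a set $E$ of positive measure with $\chi(E)\subset B$. Shrinking $E$, we may assume that the density of $\tau_j$ in this chart is at least $\eta>0$ on $E$.

Put $\varphi^c(y)=\min_{x\in\mathcal X}\{c(x,y)-\varphi(x)\}$, so that $\varphi^c=\psi$ on $B$. The function $\varphi^c\circ\chi$ is a minimum of functions with uniformly bounded Hessians, so it is semiconcave. By Alexandrov's theorem it has a second-order expansion almost everywhere. Choose such a point $z_0\in E$ that is also a density point of $E$, and choose $x$ with $D(x,\chi(z_0))=0$.

The function
$$z\mapsto c(x,\chi(z))-\varphi(x)-\varphi^c(\chi(z))$$
is nonnegative and vanishes at $z_0$. It is therefore at most $C|z-z_0|^2$ near $z_0$. On $E$ it equals $D(x,\chi(z))$. Hence, for small $r$,
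$$Z(x)\ge\eta\int_{E\cap\{|z-z_0|<r\}}g\big(C|z-z_0|^2/\lambda\big)\,dz .$$
Since $k\le2\beta$, every sufficiently small dyadic annulus contributes at least a fixed positive amount. So $Z(x)=\infty$, contradicting (2).

**High dimensions condense.** Let $k=k_j>2\beta$ and $\varepsilon>0$. Choose $\mu\le\sigma$ and $\nu\le\tau_j$, each missing at most $\varepsilon$ of the mass, such that $\mu$ has bounded density and $\nu$ gives mass at most $Cr^k$ to every ball of radius $r$.

Each piece in Lemma B.1 has $(\mu\times\nu)$-measure at most $Cr^{d+k}$. Thus $(\mu\times\nu)(D\le h)\le Ch^{k/2}$ for all $h>0$, uniformly over slacks. It follows that
$$\iint p\,d\mu\,d\nu\le\int_0^\infty\min\big\{1,C(\lambda g^{-1}(t))^{k/2}\big\}\,dt .$$
For large $t$ we have $g^{-1}(t)\asymp t^{-1/\beta}$, and $k/(2\beta)>1$. The integral therefore tends to zero with $\lambda$, by dominated convergence.

By (2) and its symmetric version, the discarded parts contribute at most $2\varepsilon$. Hence $\iint p\,d\sigma\,d\tau_j\to0$. For every $j$, this integral is at most $\tau_j(\mathbb R^d)$. Summing over $j$ gives $\limsup_{\lambda\to0}(1-m(\lambda))\le1-m_*$. ∎

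### B.2 Proof of Theorem 4.2 (Small Regularization)

Under the hypotheses, $\tau(Tx)=\sigma(x)/\det\nabla^2\Phi(x)$ is bounded, so (5) applies. The function $D_0$ is a slack vanishing on $\pi_0=(\mathrm{id},T)_\#\sigma$, and
$$D_0(x,Tx')\asymp|x-x'|^2\asymp|Tx-Tx'|^2 .$$

Let $\lambda\le1$, and write $N=1-m(\lambda)$ and $G=\int Dp\,d\rho\le CN$. Theorem 4.1 gives $N\to0$. Integrating $D-D_0$ against $\pi_\lambda$ and $\pi_0$ gives
$$\int D_0\,d\pi_\lambda+\int D\,d\pi_0=G.\tag{8}$$

Write $D-D_0=v(x)+\tilde v(y)$, where $v$ is Lipschitz uniformly in $\lambda$. For $\pi^s$-almost every $(x,y)$, the point $x$ is interior to $\mathcal X$, the function $v$ is differentiable at $x$, and $x$ minimizes $D(\cdot,y)$. Thus $\nabla v(x)=y-Tx$. The rest of $\pi_\lambda$ has mass $N$, so (8) gives
$$\int|\nabla v|^2\,d\sigma\le C\int D_0\,d\pi^s+CN\le CN.\tag{9}$$
We also have the identity
$$D(x,Tx')-D_0(x,Tx')=v(x)-v(x')+D(x',Tx').\tag{10}$$

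**Part 1.** By (8)–(10) and the Poincaré inequality on $\mathcal X$, we have $D\to D_0$ in $L^1(\rho)$. By (5) and $d>2\beta$, the functions $D^{-\beta}$ are uniformly integrable. Hence
$$\lambda^{-\beta}p=D^{-\beta}\to D_0^{-\beta}\quad\text{in }L^1(\rho).$$
This is the first claim. The second follows from (7), because $D_0^{-\beta}$ is bounded below.

**Part 2.** By (5) and the layer-cake formula, every nonincreasing $\chi\ge0$ satisfies
$$\int\chi(D/\lambda)\,d\rho\le C\lambda^{d/2}\int_0^\infty\chi(u)\,u^{d/2-1}\,du .$$
Apply this to $g(u)$, to $ug(u)$, and to $g(u)\mathbf 1_{u\le\varepsilon}$. Since $d\ge3$,
$$N\le C\lambda^{d/2},\qquad G\le C\lambda^{d/2+1},\qquad\int_{D\le\varepsilon\lambda}p\,d\rho\le C\varepsilon^{d/2-1}\lambda^{d/2}.\tag{11}$$

Substituting $y=Tx'$ and $x=x'+\sqrt\lambda\,w$, with $x,x'\in\mathcal X$, gives
$$\lambda^{-d/2}N=\iint g\Big(\frac{D(x'+\sqrt\lambda w,\,Tx')}{\lambda}\Big)\,\sigma(x'+\sqrt\lambda w)\,\sigma(x')\,dw\,dx'.$$
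On $|w|>R$ we have $D_0\ge\lambda R^2/C$. By (8) and (11), this region contributes at most $C/R^2$. By (11), replacing $g$ with $\min\{g,g(\varepsilon)\}$ changes the integral by at most $C\varepsilon^{d/2-1}$.

For fixed $|w|\le R$, identity (10) and convexity of $\mathcal X$ bound the integral of $|D-D_0|/\lambda$ over $x'$ by
$$R\lambda^{-1/2}\|\nabla v\|_{L^1(\mathcal X)}+CG/\lambda\le CR\lambda^{d/4-1/2}+C\lambda^{d/2}\to0 .$$
Also $D_0/\lambda\to\frac12w^\top\nabla^2\Phi(x')w$. Apply bounded convergence to the truncated integral, and then let $R\to\infty$ and $\varepsilon\to0$. This yields
$$\lambda^{-d/2}N\to\int_{\mathbb R^d}g(|w|^2/2)\,dw\int_{\mathcal X}\frac{\sigma(x)^2}{\sqrt{\det\nabla^2\Phi(x)}}\,dx .$$
Since $g(u)=\sum_{k\ge1}e^{-ku}$, the first factor is $\zeta(d/2)(2\pi)^{d/2}$. The formula for $\tau(Tx)$ identifies the second. ∎

### B.3 Proof of Theorem 4.3 (Phase Diagram)

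Here constants do not depend on $d$. We take $\ell=A\sqrt d$ and may assume $d\ge6\beta$. Since $\omega_d\le(C/d)^{d/2}$, inequality (5) gives, for every slack,
$$\rho(D\le h)\le(Ch/d)^{d/2}.\tag{12}$$
In particular, every slack has $\rho$-mean at least $d/C$.

By Kantorovich duality, some slack $D_0$ vanishes on the support of an unregularized optimal plan $\pi_0$. Every row and column of $D_0$ contains a zero, so (6) gives $D_0\le\ell^2$. Thus $\Delta=\int D_0\,d\rho\asymp d$.

**Concentration.** Let $D=D_\lambda$, $\bar D=\int D\,d\rho$ and $\xi=D/\bar D$. Proposition 2.3 and tensorization of variance give $\mathrm{Var}_\rho D\le2A\ell^2$.

If $\bar D\ge4\ell^2$, then $\xi\ge\frac12$, since $D$ oscillates by at most $2\ell^2$. Otherwise (12) gives $\rho(\xi\le t)\le(Ct)^{d/2}$. In both cases $\rho(\xi\le t)\le(Ct)^{3\beta}$ for all $t>0$. So, uniformly in $\lambda$,
$$\int(\xi-1)^2\,d\rho\le C/d,\qquad\int\xi^{-2\beta}\,d\rho\le C.\tag{13}$$

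Now $|\xi^{-\beta}-1|\le C|\xi-1|(1+\xi^{-\beta})$, so Cauchy–Schwarz gives $\|\xi^{-\beta}-1\|_{L^1(\rho)}\le Cd^{-1/2}$. When $g(u)=u^{-\beta}$, the density $p$ is proportional to $\xi^{-\beta}$. The last claim of the theorem follows from (7).

**The limit.** Let $\lambda/\Delta\to s$. By Proposition 2.3 and (12), $\bar D/\lambda$ stays in a compact subset of $(0,\infty)$. Pass to a subsequence along which it converges to some $a$.

We have $p=g(\xi\bar D/\lambda)\le C(1+\xi^{-\beta})$. By (13), $\|p-g(a)\|_{L^1(\rho)}\to0$. In particular $g(a)\le1$.

Let $S=D-D_0$, so that $\|S\|_\infty=O(d)$. Its integral under every coupling is
$$\bar D-\Delta=\int D\,d\pi_0\ge0,$$
and therefore $a\ge1/s$. Since $D=0$ on the condensate,
$$-\int D_0\,d\pi^s=\int S\,d\pi^s=\int S\,(1-p)\,d\rho=(1-g(a))(\bar D-\Delta)+o(d).$$
The left side is nonpositive, and the main term on the right is nonnegative. So both are $o(d)$, and
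$$(1-g(a))(a-1/s)=0 .$$
Together with $g(a)\le1$ and $a\ge1/s$, this forces $g(a)=\min\{1,g(1/s)\}=\theta$.

The limit is the same along every subsequence, so $\|p-\theta\|_{L^1(\rho)}\to0$. This gives $m(\lambda)\to1-\theta$ and, by (7), $\|\hat\pi_\lambda-\rho\|_{\rm TV}\to0$. Finally, the excess cost of $\pi_\lambda$ is
$$\int D_0\,p\,d\rho+\int D_0\,d\pi^s=\theta\Delta+o(d).\qquad∎$$

### B.4 Proof of Theorem 4.4 (Condensation on a Tree)

Write $\pi^n_{ij}=n^{-2}g(D^n_{ij}/\lambda)$ and $q_{ij}=n^{-2}p(X_i,Y_j)$. Each row and column of $\pi^n$ has mass $1/n$. Limits are in probability.

**Step 1: reduction.** Proposition 2.3 gives $\max_{ij}|D^n_{ij}-D(X_i,Y_j)|\to0$. So for each $\varepsilon>0$, the sum of $|\pi^n_{ij}-q_{ij}|$ over pairs with $D(X_i,Y_j)>\varepsilon$ tends to zero. On these pairs $q_{ij}\le n^{-2}g(\varepsilon/\lambda)$.

By the two-sample law of large numbers, $\sum q_{ij}\to1-m(\lambda)$. Likewise, the sum of $q_{ij}$ over the remaining pairs tends to $\int_{D\le\varepsilon}p\,d\rho$, which vanishes as $\varepsilon\to0$. Hence
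$$\sum_{ij}(q_{ij}-\pi^n_{ij})_+\to0,\qquad\sum_{F_n}q_{ij}\to0,\qquad\pi^n(D^n\le\varepsilon)\ge m(\lambda)-o(1).$$
The first two limits imply
$$\sum_{(i,j)\notin F_n}|\pi^n_{ij}-q_{ij}|=m(\lambda)-\pi^n(F_n)+o(1).$$
It therefore suffices to prove $\pi^n(F_n)\ge m(\lambda)-o(1)$.

If $d\le2\beta$, then $m(\lambda)=0$ by Theorem 4.1 and we are done. Assume $d>2\beta$ and fix $\eta\in(0,1)$. We will find $\varepsilon>0$ such that, with probability at least $1-\eta-o(1)$, some forest carries all but $4\eta$ of the mass of $\{D^n\le\varepsilon\}$. This suffices, since every forest extends to a spanning tree.

**Step 2: discarding atypical points.** Put $r_l=2^ln^{-1/d}$ for $l\ge0$, and divide $\mathbb R^d$ into cubic cells of side $r_0$. Call a row $i$ *good* if

- for every $l$, at most $Knr_l^d$ of the $X_{i'}$ lie within distance $\kappa r_l$ of $X_i$; and
- the cell containing $X_i$ has $\sigma$-mass at least $1/(Kn)$.

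Call a column $j$ *good* if the first condition holds for the $Y$'s and $|Y_j-Y_{j'}|\ge r_0/K$ for all $j'\ne j$.

Given the central point, the count at level $l$ is one plus a binomial variable of mean at most $C2^{ld}$. For large $K$, Chebyshev's inequality bounds the failure probability at that level by $CK^{-2}2^{-ld}$. The cell condition fails with probability at most $C/K$, because at most $Cn$ cells meet $\mathcal X$. The separation condition fails with probability at most $CK^{-d}$.

By Markov's inequality, we can fix $K$ so that, with probability at least $1-\eta$, the bad rows and columns have total mass at most $\eta$. From now on constants may depend on $K$ and $\eta$, but not on $n$.

**Step 3: discarding intermediate entries.** Call a pair good if its row and column are good. Apply Lemma B.1 to $D^n$ with $r=r_l\le1$. A piece that contains a good pair contains at most $(Knr_l^d)^2$ pairs. So
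$$\#\{\text{good pairs with }D^n_{ij}\le r_l^2\}\le Cn^2r_l^d .\tag{14}$$

For $\varepsilon\le\frac14$, the good pairs with $r_0^2<D^n_{ij}\le\varepsilon$ therefore have total mass at most
$$C\sum_{l\ge1:\ r_l\le2\sqrt\varepsilon}r_l^d\,g\big(r_l^2/(4\lambda)\big)\le C\varepsilon^{d/2-\beta}.$$
Fix $\varepsilon$ so that this is at most $\eta$.

By (14), at most $Cn$ good pairs have $D^n_{ij}\le r_0^2$. Fix $\delta>0$ so that those among them with $\pi^n_{ij}\le\delta/n$ have total mass at most $\eta$.

Let $H$ be the bipartite graph of good pairs with $D^n_{ij}\le r_0^2$ and $\pi^n_{ij}>\delta/n$. Its degrees are at most $1/\delta$, and on its edges
$$0<D^n_{ij}\le\lambda g^{-1}(\delta n)\le Cn^{-1/\beta}.\tag{15}$$

The *cycle rank* of a graph is the least number of edges whose deletion leaves a forest. Each edge has mass at most $1/n$. It remains to show that $H$ has cycle rank at most $\eta n$ with probability tending to one.

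**Step 4: there are only $e^{Cn}$ possibilities for $H$.** Condition on all the $Y_j$ and on the cell of each $X_i$. Let $a_i,b_j\in\mathbb Z^d$ index the cells of $X_i,Y_j$.

Call a row *admissible* if its cell has $\sigma$-mass at least $1/(Kn)$ and contains at most $K$ of the $X$'s. Good rows are admissible. The admissible rows and good columns are determined by the conditioning, and each cell contains at most $K$ of each. By (4), any two edges $(i,j),(i',j')$ of $H$ satisfy
$$|a_i-a_{i'}|\le|(a_i+b_j)-(a_{i'}+b_{j'})|+C_1,\qquad C_1=2+6\sqrt d .\tag{16}$$

A *candidate* is a graph whose edges join admissible rows to good columns, satisfy (16), and give degrees at most $1/\delta$. The family of candidates is determined by the conditioning and contains $H$.

All sums $a_i+b_j$ lie in a box of $\mathbb Z^d$ with at most $Cn$ points. Order these points along a nearest-neighbor path. A candidate is specified by three choices.

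1. Choose the set of sums $z=a_i+b_j$ that occur on its edges. There are at most $2^{Cn}$ possibilities.
2. For each such $z$ in order, choose the value $a(z)=a_i$ of one edge with that sum. The first has at most $Cn$ possibilities. By (16), a later one that is $t$ steps after its predecessor has at most $(Ct)^d\le e^{Ct}$. The total is at most $e^{Cn}$.
3. Choose the edges. An edge with sum $z$ has $|a_i-a(z)|\le C_1$ and $b_j=z-a_i$. This leaves at most $CK^2$ possible edges for each $z$, hence at most $2^{Cn}$ edge sets.

So there are at most $e^{Cn}$ candidates.

**Step 5: each candidate with many cycles is very unlikely.** Fix a candidate $H_1$ with cycle rank greater than $\eta n$.

A graph on $2n$ vertices with cycle rank at least $\eta n/2$ has a cycle of length at most $C\log n$. To see this, join its components by bridges, which creates no cycles. For large $n$, the result has average degree at least $2+\eta/3$. By [1], a graph with average degree at least $\bar k\ge2$ and girth $L$ has at least $(\bar k-1)^{L/2-1}$ vertices, which gives the claim.

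Let $k=\lfloor\delta\eta n/2\rfloor$. For $t=1,\dots,k$, choose by a fixed rule a cycle $\Gamma_t$ of $H_t$ of length at most $C\log n$, and a row $i_t$ on it. Delete the edges at $i_t$ to obtain $H_{t+1}$. Each step deletes at most $1/\delta$ edges, so the cycle rank stays at least $\eta n/2$. By construction, $\Gamma_t$ avoids $i_1,\dots,i_{t-1}$.

Let $S_t$ be the alternating sum of $\langle X_i,Y_j\rangle$ over the edges of $\Gamma_t$. Terms depending on a single endpoint cancel in alternating sums, so $-S_t$ is the alternating sum of $D^n_{ij}$. If $H=H_1$, then (15) gives
$$|S_t|\le Cn^{-1/\beta}\log n\qquad(t=1,\dots,k).\tag{17}$$

Under the conditioning, the $X_i$ are independent, and each admissible one has density at most $Cn$ on its cell. Reveal the rows other than $i_1,\dots,i_k$, and then reveal $X_{i_k},\dots,X_{i_1}$ in that order. Just before $X_{i_t}$ is revealed,
$$S_t=\langle X_{i_t},\,Y_j-Y_{j'}\rangle+\text{a known number},$$
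where $j\ne j'$ are the neighbors of $i_t$ on $\Gamma_t$.

Since $|Y_j-Y_{j'}|\ge r_0/K$, condition (17) confines $X_{i_t}$ to a slab of width at most $Cr_0^{-1}n^{-1/\beta}\log n$. Its conditional probability is at most
$$Cn\,r_0^{d-2}\,n^{-1/\beta}\log n=Cn^{-\gamma}\log n,\qquad\gamma=\frac1\beta-\frac2d>0 .$$
For large $n$, the event $H=H_1$ thus has conditional probability at most $n^{-\gamma k/2}$.

A union bound over candidates now gives
$$\mathbb P(H\text{ has cycle rank}>\eta n)\le\exp\Big(Cn-\frac\gamma2\Big\lfloor\frac{\delta\eta n}2\Big\rfloor\log n\Big)\to0 .$$
Off this event, deleting at most $\eta n$ edges from $H$ leaves a forest and loses mass at most $\eta$. Steps 2 and 3 lost at most $3\eta$, so the claim of Step 1 holds. ∎
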